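\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\Id{\mathrm{Id}}
\newcommand\poly{\mathrm{poly}}
\newcommand\lea{\lessapprox}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\scr}{sc}

\title{Learning overcomplete dictionaries from almost linearly\\ many samples, without incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In \emph{dictionary learning} one is given $Y=AX$ and must find the dictionary $A\in\R^{n\times m}$ and the random matrix $X\in\R^{m\times p}$, which has about $s$ non-zeroes per column. When $m=n$, the ER-SpUD algorithm learns every invertible $A$ from $O(m\log m)$ samples for $s\lesssim\sqrt n$. In the overcomplete case $m>n$, the best previous bound at comparable sparsity was $\tilde O(ms)$ samples, and it required nearly orthogonal atoms.

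We prove an overcomplete counterpart of the ER-SpUD theorem. Assume only that every $k$ atoms are linearly independent, with an inverse polynomial margin. For every fixed $\gamma>0$ we give a polynomial time algorithm that recovers $A$ and $X$ to any inverse polynomial accuracy from $m^{1+\gamma}$ samples, provided $s^2\le k/m^\gamma$. The number of samples does not depend on the margin or the accuracy. The result holds for Bernoulli-gaussian $X$, and more generally for Bernoulli-subgaussian $X$ whose non-zero entries have a bounded density. Its main step needs no independence assumption on the atoms: every dictionary can be list-recovered from $m^{1+\gamma}$ samples modulo one subspace of dimension $s^2m^\gamma$.
\end{abstract}

\section{Introduction}
Let $a_1,\dots,a_m\in\R^n$, $n\le m$, be unknown vectors, called atoms, and let $A$ be the matrix with these columns. A sample is a vector $y=Ax$ with $x$ sparse and random. Given $p$ independent samples, that is, given
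\[ Y=AX, \]
we want to find $A$ and $X$ up to permuting and rescaling the atoms. We use the Bernoulli-subgaussian model of \cite{SWW12}. The entries of $X$ are independent. Each is zero with probability $1-\theta$, and is otherwise a copy of a fixed symmetric subgaussian variable $g$. We assume throughout that $g$ has a bounded density. We write $s=\theta m$, and treat $m$ and $\theta$ as known.

Applications usually have $m>n$. This makes the problem harder in two ways. The rows of $X$ no longer lie in the row space of $Y$, which is where algorithms for the square case look for them. Also, no change of basis makes the atoms orthogonal, so they may form tight clusters at many scales.

\subsection{Prior work}
\begin{figure}[t]\centering\small
\begin{tabular}{|ccccc|}\hline
ref & samples & overcomplete & sparsity up to & dictionary\\\hline\hline
\cite{SWW12,BN16,Ada16} & $O(m\log m)$ & No & $O(\sqrt n)$ & invertible\\\hline
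\cite{AAJNT14,AGM14} & $\tilde O(m^{3/2})$ at best & Yes & $n^{1/2-\gamma}$ & incoherent\\\hline
\cite{AGMM15} & $\tilde O(ms)$ & $m=O(n)$ & $\tilde O(\sqrt n)$ & incoherent\\\hline
\cite{AV18} & $\poly(m)$ & Yes & $\tilde O(n^{2/3})$ & incoherent, RIP\\\hline
\cite{NW23} & $\poly(m)$ & Yes & $\tilde O(n)$ & incoherent, RIP\\\hline
\cite{BKS15,MSS16}* & $\poly(m)$ & $m=O(n)$ & $O(n)$ & $\|A\|=O(1)$\\\hline
This work & $m^{1+\gamma}$ & Yes & $\sqrt{k/m^\gamma}$ & $(k,\poly(m))$-independent\\\hline
\end{tabular}
\caption{Polynomial time algorithms that need no initial estimate. The starred results have constant accuracy. RIP is the restricted isometry property.}\label{fig:table}
\end{figure}

Spielman, Wang and Wright \cite{SWW12} introduced ER-SpUD for square dictionaries. After work of Luh and Vu \cite{LV15}, B{\l}asiok and Nelson \cite{BN16} and Adamczak \cite{Ada16} proved that a variant of it needs only $O(m\log m)$ samples. B{\l}asiok and Nelson list the features an ideal algorithm would combine. Among them are nearly linear sample complexity, overcompleteness, an arbitrary dictionary, and efficiency.

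Figure~\ref{fig:table} summarizes the overcomplete case. The algorithms with moderate sample complexity assume that the atoms are nearly orthogonal. Tensor methods \cite{GVX14,BKS15,MSS16} allow more general dictionaries, but they estimate high moments and use a large polynomial number of samples. Local convergence results such as \cite{RS23} need a good starting point. The natural condition for \emph{identifiability} is much weaker: small sets of atoms should be linearly independent. The uniqueness theorems under this spark condition \cite{HS15,GH19} do not give efficient algorithms.

\paragraph{Our contribution:} We show that a quantitative spark condition suffices for efficient learning from almost linearly many samples.

\begin{definition}
$A$ is \emph{$(k,\kappa)$-independent} if every $k$-sparse unit vector is at distance at least $1/\kappa$ from $\ker A$. Here $k\le m$.
\end{definition}

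\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$ and $C\ge1$. There is a polynomial time algorithm with the following guarantee. Let $A$ be $(k,m^C)$-independent, let $2\le s\le\sqrt{k/m^\gamma}$, and let $p=\lceil m^{1+\gamma}\rceil$. Given $Y=AX$, with probability $1-o(1)$ the algorithm outputs $\hat A,\hat X$ such that, for some scaled permutation matrix $M$,
\[ \|M\hat X-X\|\le m^{-C}\qquad\text{and}\qquad \hat A=A(\Id+\Delta)M\ \text{ with }\ \|\Delta\|\le m^{-C}. \]
\end{theorem}

Every invertible square matrix is $(m,1)$-independent. The hypothesis also holds for every matrix with the RIP of order $k$. By a standard net argument it holds with $k=\lfloor n/2\rfloor$ for any bounded matrix after a gaussian perturbation of inverse polynomial size. It allows atoms with correlation $1-n^{-100}$, or with lengths differing by a factor $n^{100}$. When $m=\poly(n)$ and $k=n^{1-o(1)}$, the sparsity exponent can be taken arbitrarily close to the $1/2$ of ER-SpUD. The sample exponent is arbitrarily close to optimal, since $m$ samples are necessary.

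The main step applies to all dictionaries. An \emph{$\eps$-sketch} of $A$ is a subspace $F$ and a set $Z$ of unit vectors such that every atom is within $\eps$ of $F+\R z$ for some $z\in Z$.

\begin{theorem}\label{thm:sketch}
Fix $\gamma\in(0,1)$ and $C\ge1$. Let $A$ be any matrix with $\|a_i\|\le1$, and let $2\le s\le m^{(1-\gamma)/2}$. From $o(m^{1+\gamma})$ samples one can compute in polynomial time, with probability $1-o(1)$, an $m^{-C}$-sketch with $\dim F\le s^2m^{3\gamma/4+o(1)}$ and $|Z|\le m^{O(1/\gamma)}$.
\end{theorem}

Our results have limitations. We do not treat noise. The density assumption excludes Rademacher coefficients. The exponent of the running time is large and depends on $\gamma$ and $C$, so the algorithm is not practical. We count operations on real numbers, with eigendecompositions and linear and convex quadratic programs as polynomial time primitives.

\subsection{Approach overview}
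\begin{figure}[t]
\fbox{\begin{minipage}{6.2in}
\begin{enumerate}
\item Start from the trivial sketch, and repeat a constant number of times:
\begin{enumerate}
\item From the current $\eps$-sketch, build a \emph{decoder} that reduces each atom in a sample to a residual of size about $\eps$ (Section~\ref{sec:dec}).
\item Estimate these residuals by averaging, which gives an $\eps m^{-\gamma/100}$-sketch (Section~\ref{sec:sketch}).
\end{enumerate}
\item For each new sample, compute the span of its atoms modulo $F$ (Section~\ref{sec:cond}).
\item Combine these spans to obtain the row space of $X$ (Section~\ref{sec:suff}).
\item Run ER-SpUD on this row space (Appendix~\ref{sec:app}).
\end{enumerate}
\end{minipage}}
\caption{The recovery algorithm.}\label{fig:alg}
\end{figure}

Each atom occurs in only $sm^\gamma$ samples, so averaging improves an estimate by only a small power of $m$. We therefore subtract what is already known and iterate; see Figure~\ref{fig:alg}. The difficulty is in the subtraction. At a coarse scale a sample can have many sparse explanations, and we cannot tell which atoms it contains.

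The decoder does not try to find out. It runs matching pursuit on auxiliary vectors, called \emph{helpers}, which are designed so that no vector correlates with many of them. Directions in which atoms interfere often are moved into $F$. Helpers are selected with noisy thresholds, and the noise hides the remaining interference. As a result, the decoder acts on a sample almost as if it had been run on each summand separately. The residual of a sample is then again a sparse sum of independent vectors.

\subsection{Related techniques}
Isolating an atom with a few samples that share it goes back to \cite{AGM14,AGMM15,AV18}. Recovering the span of each sample and then comparing spans is the strategy of \cite{NW23} for RIP dictionaries. Chandrasekaran, Meka and Stavropoulos \cite{CMS25} showed that sparse regression on random supports is tractable for arbitrary \emph{known} designs, and \cite{KKMR23} handles ill-conditioned known designs by adapting the features. Lemma~\ref{lem:pin} is a linear-algebraic form of correlation rounding \cite{BRS11}. Lemma~\ref{lem:couple} follows the composition argument of differential privacy \cite{DRV10}.

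\paragraph{Notation.} Put $L=\log^2m$, $\omega=m^{-\gamma/4}$ and $c=2\lceil200/\gamma\rceil$. We write $a\lea b$ for $a\le m^{o(1)}b$. A probability is \emph{negligible} if it is below every inverse polynomial in $m$. Outside the appendix we condition on $|g|\le L$, which changes the law of $X$ negligibly. The orthogonal projection onto $W$ is $\Pi_W$. When $F$ is understood, $\bar v=\Pi_{F^\perp}v$. Finally, $\|v\|_N^2=v^TNv$.

\section{Sufficient conditions for recovery}\label{sec:suff}
We first normalize $A$. Let $Y_0=AX_0$ be a quarter of the samples. By the matrix Chernoff bound, the singular values of $X_0$ lie in $[1,m^2]$ with probability $1-o(1)$. Multiply all samples by $(Y_0Y_0^T)^{-1/2}$, taken on the range of $A$. The new dictionary satisfies
\begin{equation}\label{eq:norm}
\|a_i\|\le1,\qquad \|Au\|\ge\|u\|/\kappa\ \text{ for all $k$-sparse }u,\qquad\kappa=m^{C+2}.
\end{equation}
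A second quarter is used to build sketches and decoders. In this section $X$ and $p$ refer to the remaining half, and $S_j$ is the support of the $j$th column of $X$.

Let $\eps=m^{-C'}$ for a large constant $C'$. Here and in Section~\ref{sec:cond}, $\poly$ means a power of $m$ whose exponent \emph{does not depend on $C'$}. Thus any fixed positive power of $\eps$ beats any $\poly$ factor. For a subspace $F$ and $S\subseteq[m]$ put
\[ E_S=\eps\,\Id+\sum_{i\in S}\bar a_i\bar a_i^T. \]
This matrix is a stable substitute for the span of the atoms in $S$ modulo $F$. The conditions are the following.
\begin{itemize}
\item[\bf(Q0)] We know a subspace $F$ of dimension $f\lea s^2\omega^{-3}$. In particular $f=o(k)$.
\item[\bf(Q1)] For every $j$ we know a matrix $N_j$ with $E_{S_j}/\poly\preceq N_j\preceq\poly\cdot E_{S_j}$.
\item[\bf(Q2)] For $j\ne j'$ let $U=\{i\in S_j\cup S_{j'}:\|\bar a_i\|\ge\eps^{3/4}\}$. There is $D\subseteq U$ with $|D|\le c$ such that all $u$ supported on $U$ satisfy
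$2\|\bar Au\|^2\ge\|\bar Au_D\|^2+\sum_{i\in U\setminus D}u_i^2\|\bar a_i\|^2$.
\end{itemize}

\begin{theorem}\label{thm:rowspace}
Assume \eqref{eq:norm}, {\bf(Q0)}--{\bf(Q2)} and $XX^T\succeq\Id$. Then one can compute the row space of $X+\Delta$ for some $\Delta$ with $\|\Delta\|\le\poly\cdot\eps^{1/4}$.
\end{theorem}
\begin{proof}
We choose one linear functional for each sample, and ask the functionals to agree on shared atoms. For vectors $w$, $\phi_j$ and $\phi_{jj'}=\phi_{j'j}$ in $\R^n$ define
\[ \xi(\phi,w)=\big(\ip{\phi_j,\bar y_j}+\ip{w,y_j}\big)_{j\le p},\qquad Q(\phi)=\sum_{j\ne j'}\|\phi_j-\phi_{jj'}\|_{N_j}^2. \]
Let $\Psi(\xi)=\min_{\phi,w}\|\xi-\xi(\phi,w)\|^2+Q(\phi)$. This is a computable quadratic form on $\R^p$. Let $\mathcal R$ be the row space of $X$. We show that $\Psi(\xi)\ge\dist(\xi,\mathcal R)^2/\poly$, and that $\Psi\le\poly\cdot\eps^{1/2}$ on every row of $X$. By Courant--Fischer, the span of the $m$ lowest eigenvectors of $\Psi$ is then the required subspace.

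\emph{Lower bound.} If $i\in S_j\cap S_{j'}$, then {\bf(Q1)} gives $|\ip{\phi_j-\phi_{j'},\bar a_i}|\le\poly\sqrt Q$. Put $v_i=\ip{\phi_j,\bar a_i}$ for any one $j$ with $i\in S_j$. Then $\xi(\phi,w)$ is within $\poly\sqrt Q$ of $(v+A^Tw)^TX$.

\emph{Few atoms are bad.} Call $i$ \emph{bad} if some $u$ supported on some $S_j\cup S_{j'}$ has $u_i=1$ and $\|\bar Au\|^2+\eps\|u\|^2<\eps^{1/2}$. For bad $i$ there is a $c$-sparse $u'$ with
\[ u'_i=1,\qquad\|u'\|\le\eps^{-1/4},\qquad\|\bar Au'\|\le3\eps^{1/4}. \]
Indeed, the coordinates outside $U$ contribute at most $m\eps^{1/2}$ to $\bar Au$. So by {\bf(Q2)} we may take $u'=u_D$ if $i\in D$, and $u'=e_i$ otherwise.

Suppose more than $3cf$ indices are bad. Then we can pick $3f+1$ such vectors $u'$ in turn, each for an index outside the supports of the earlier ones. The matrix $W$ with these columns has $\det(W^TW)\ge1$, $\|W\|\le\eps^{-1/3}$, and at most $k$ non-zero rows. Since $AW-\bar AW$ has rank at most $f$, \eqref{eq:norm} shows that $2f+1$ singular values of $W$ are at most $\kappa\|\bar AW\|\le\eps^{1/5}$. This contradicts the determinant bound. So the set $B$ of bad indices has size at most $k$.

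\emph{Upper bound.} Let $i\notin B$. For $S=S_j\cup S_{j'}\ni i$ we have
\[ \min_\phi\ \|\bar A_S^T\phi-e_i\|^2+\eps\|\phi\|^2=\eps\,\big[(\bar A_S^T\bar A_S+\eps\Id)^{-1}\big]_{ii}=\frac{\eps}{\min_{u_i=1}\|\bar A_Su\|^2+\eps\|u\|^2}\le\eps^{1/2}. \]
Let $\phi_{jj'}$ be the minimizer, or $0$ if $i\notin S$. Let $\phi_j$ be any one of the $\phi_{jj'}$, and let $w=0$. Then $Q\le\poly\cdot\eps^{1/2}$ by {\bf(Q1)}, and $\xi(\phi,0)$ is within $\poly\cdot\eps^{1/4}$ of row $i$.

For $i\in B$, \eqref{eq:norm} gives $w$ with $\|w\|\le\kappa$ and $A_B^Tw=e_i$. Row $i$ equals $w^TY$, on which $\Psi$ vanishes, minus a combination of rows outside $B$ with coefficients at most $\kappa$.
\end{proof}

\begin{theorem}\label{thm:cond}
Under the hypotheses of Theorem~\ref{thm:main}, a polynomial time algorithm achieves {\bf(Q0)}--{\bf(Q2)} with probability $1-o(1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
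Theorems~\ref{thm:rowspace} and~\ref{thm:cond} and the stable version of ER-SpUD in Lemma~\ref{lem:erspud} give $\hat X$ for half of the samples, with error $\poly\cdot\eps^{1/4}$. Set $\hat A=Y\hat X^T(\hat X\hat X^T)^{-1}$, using the original samples of that half. Repeat with the halves exchanged. By \eqref{eq:norm}, the normalized atoms have inverse polynomial lengths and pairwise angles, so the two answers can be matched in order and scale. Now take $C'$ large.
\end{proof}

It remains to prove Theorems~\ref{thm:sketch} and~\ref{thm:cond}.

\section{Geometric and probabilistic background}
\subsection{Helpers}
\begin{lemma}\label{lem:help}
For each constant $a$ there are $\rho=m^{-o(1)}\le1/10$ and $\Lambda=m^{o(1)}$ with the following property. Given at most $m^a$ unit vectors, one can compute in polynomial time a set $H$ of at most $m^a$ vectors of norm at most $1$ in their span, such that
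\begin{enumerate}
\item each given vector $z$ has $|\ip{h,z}|\ge10\rho$ for some $h\in H$;
\item each $v\in\R^n$ with $\|v\|\le2$ has $|\ip{h,v}|\ge\rho/L^5$ for at most $\Lambda$ vectors $h\in H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=\lceil\frac12\log_4\log m\rceil$ and $n_j=\lceil m^{a(1-j/q)}\rceil$. Define $\rho_q=1$, $\rho_{j-1}=\frac12(\rho_j^2/L^6)^2$ and $\rho=\rho_1^2/40$. Then $\log(1/\rho_0)=O(4^q\log L)=o(\log m)$.

For $j=1,\dots,q$, repeat the following while some remaining vector $z_0$ has $n_j$ remaining vectors $z$ (possibly including itself) with $|\ip{z,z_0}|\ge\rho_j$. Take exactly $n_j$ of them, signed so that $\ip{z,z_0}>0$. Their sum $w$ has $\|w\|^2\ge\rho_j^2n_j^2$. While some member has $\ip{z,w}<\rho_j^2n_j/4$, drop it from the group and update $w$. Each drop lowers $\|w\|^2$ by less than $\rho_j^2n_j/2$, so the group stays non-empty. Put $(\rho_1/\rho_j)^2w/n_j$ in $H$, and remove the final group from the remaining vectors. Nothing remains after stage $q$, so the first property holds.

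Suppose $b$ helpers of stage $j$ satisfy $|\ip{h,v}|\ge\rho/L^5$. Their groups are disjoint. So a signed sum of at most $bn_j$ distinct vectors has norm at least $bn_j\rho_j^2/L^6$. All these vectors survived stage $j-1$, so the squared norm is at most $bn_j(n_{j-1}+\rho_{j-1}bn_j)$. For $j=1$ this bound is trivial. Hence $b\le n_{j-1}/(\rho_{j-1}n_j)$, and we may take $\Lambda=2qm^{a/q}/\rho_0$.
\end{proof}

\subsection{Ridge residuals}
Every helper carries its own label. Fix a subspace $F$ and $\lambda\in(0,1]$. Lift each helper $h$ to $(\bar h,\lambda e_h)$, where $e_h$ is a new coordinate direction, and identify $\R^n$ with $\R^n\oplus0$. For a set $J$ of helpers let $V_J$ be the span of their lifts. Let $\tilde R_Jy=\bar y-\Pi_{V_J}\bar y$, and let $R_Jy$ be its part in $\R^n$. Let $P_J$ be the compression of $\Pi_{V_J}$ to $\R^n$. If $H$ has columns $\bar h$, $h\in J$, then
\begin{equation}\label{eq:ridge}
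\|\tilde R_Jy\|^2=\min_u\|\bar y-Hu\|^2+\lambda^2\|u\|^2,\qquad P_J=H(H^TH+\lambda^2\Id)^{-1}H^T,
\end{equation}
and $R_Jy=\bar y-Hu$ at the minimizer. The lifts are linearly independent. For $I\subseteq J$ let $\pi_I$ be the oblique projection onto $V_I$ along $V_{J\setminus I}\oplus V_J^\perp$. Then $\pi_I\pi_{I'}=\pi_{I\cap I'}$.

\begin{fact}\label{fact:ridge}
\begin{enumerate}
\item $\|\tilde R_Jy\|$ does not increase when $F$ or $J$ grows or $\lambda$ shrinks. Adding a unit vector $w\perp F$ to $F$ lowers $\|\tilde R_Jy\|^2$ by at least $\ip{w,R_Jy}^2$. It lowers $\log\det(\Id+H^TH/\lambda^2)$ by at least $w^TP_Jw$.
\item Let $J$ be the disjoint union of sets $J_u$ with $\sum_{u\ne v}\tr(P_{J_u}P_{J_v})\le1/4$. Then $\|\sum b_u\|^2\ge\frac12\sum\|b_u\|^2$ for all $b_u\in V_{J_u}$. Hence $\Pi_{V_J}\preceq2\sum\Pi_{V_{J_u}}$ and $\|\pi_{J_u}\|\le2$. If $y=\sum y_u$, $z_u=R_{J_u}y_u$ and $b_u=\Pi_{V_{J_u}}\bar y_u$, then for some $e\in V_J$,
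\[ \tilde R_Jy=\sum_u\tilde R_{J_u}y_u-e,\qquad\Pi_{V_J}\bar y=\sum_ub_u+e,\qquad\|e\|^2\le2\sum_u\Big\|\sum_{v\ne u}z_v\Big\|_{P_{J_u}}^2. \]
\end{enumerate}
\end{fact}
\begin{proof}
For the first part, reuse the minimizer in \eqref{eq:ridge}, and note that the determinant is multiplied by $1-w^TP_Jw$. For the second, different $V_{J_u}$ use different new coordinates. So the Gram matrix of their orthonormal bases is within $1/2$ of $\Id$ in Frobenius norm. Take $e=\Pi_{V_J}\sum_u\tilde R_{J_u}y_u$.
\end{proof}

\subsection{Pinning and collisions}
The procedure \textbf{Pin} builds a chain $W_0\subseteq W_1\subseteq\cdots$ from a given subspace $W_0$. It uses a rule that assigns to a sample $y$ and to $W_0,\dots,W_j$ a matrix $M_j(y)\succeq0$, which vanishes on $W_j$ and has trace at most $B$. Any coins used by the rule count as part of $y$. At step $j$, \textbf{Pin} draws a fresh sample and diagonalizes $M_j(y)=\sum\mu_lw_lw_l^T$. It adds $v_j=\sum\pm\sqrt{\mu_l}\,w_l$, with random signs, to $W_j$. After $U=\lceil B^2/\omega^3\rceil$ steps it returns $W_j$ for a uniformly random $j<U$. Put $\Sigma_j=\E_yM_j(y)$ and $\Pi_j=\Pi_{W_{j+1}}-\Pi_{W_j}$.

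\begin{lemma}\label{lem:pin}
Suppose $\sum_j\tr(\Pi_jM_j(y))\le B$ for every chain and every $y$. Then the returned index has $\|\Sigma_j\|_F\le\omega$ with probability at least $1-\omega$.
\end{lemma}
\begin{proof}
We have $\Pi_j\succeq v_jv_j^T/B$, and $\E v_jv_j^T=\Sigma_j$ given the past. Hence $\sum_j\E\|\Sigma_j\|_F^2\le B\,\E\sum_j\tr(\Pi_j\Sigma_j)\le B^2$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:coll}
Let $x_1,\dots,x_m$ be independent. For $|D|\le c$ let $\Gamma_D\succeq0$ be a function of $(x_i)_{i\in D}$ with $\tr\Gamma_D\lea1$, and let $\Gamma_i=\Gamma_{\{i\}}$. Suppose $\|\sum_i\E\Gamma_i\|_F\lea\omega$. Then with probability at least $1-m^{-12}$, some $D$ with $|D|\le c$ satisfies
\[ \sum_{i,j\notin D,\ i\ne j}\tr(\Gamma_i\Gamma_j)+2\sum_{j\notin D}\tr(\Gamma_D\Gamma_j)\le\omega^{3/4}. \]
\end{lemma}
\begin{proof}
Start from $D=\emptyset$ and make $c/2$ moves. A move picks one term of the displayed sum and adds its new indices to $D$. Let $W$ be the sum, over all sequences of moves, of the product of the picked terms. If the conclusion fails, then $W>\omega^{3c/8}$. Each move involves new independent variables. Given the earlier ones, the expected sum of its terms is $\lea\omega$. So $\E W\lea\omega^{c/2}$, and Markov's inequality applies.
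\end{proof}

\section{The decoder}\label{sec:dec}
\subsection{Construction}
Let $(F_*,Z)$ be an $\eps$-sketch, where $\eps\le1$ and both $|Z|$ and $1/\eps$ are polynomial in $m$. We may assume $Z\perp F_*$. Take $\rho,\Lambda$ from Lemma~\ref{lem:help}, with $a$ large enough for all lists below. Let $T$ be the largest integer with $(1-\rho^2)^{T/2}\ge\eps$, and set
\[ \delta=\frac{\rho}{10^3\Lambda(T+1)},\qquad\alpha=\frac\rho{L^2},\qquad\sigma_t=\frac{8cL}\delta(1-\rho^2)^{t/2},\qquad s_*=\frac{s\Lambda(T+1)L^{10}}{\rho^2}. \]
Then $T,1/\delta,1/\alpha\lea1$, $\sigma_T\lea\eps$ and $s_*\lea s$.

The \emph{simple seeds} are $0$ and the vectors $\pm(1+\delta/8)^j\eps z$ of norm at most $2L$, where $j\ge0$ and $z\in Z$. The \emph{compound seeds} are the sums of at most $c$ vectors $j\eps z$ with $j\in\mathbb Z$, $|j\eps|\le2L$. A seed $v$ \emph{covers} $y$ if
\[ \dist(y-\beta v,F_*)\le\delta\sigma_T/4\quad\text{for some }\beta\text{ with }|\beta-1|\le\delta/4. \]
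Every $x_ia_i$ is covered by a simple seed. One simple seed suffices for all $x_i$ in an interval with endpoint ratio at most $1+\delta/16$. Every sum of at most $c$ such terms is covered by a compound seed, with $\beta=1$.

The decoder has levels $t=0,\dots,T$. Level $t$ has a subspace $F_t$, the ridge parameter $\lambda=2^{-t}$, helpers $H_t$, a subspace $G_t$, and thresholds $\tau_h$. For $h\in H_t$ put
\[ h'=\Pi_{G_t^\perp}h,\qquad\scr_h(z)=|\ip{h',z}|/\sigma_t. \]
On input $y$ the decoder starts with $J=\emptyset$. At level $t$ it computes $r=R_Jy$. If $t<T$, it then adds each $h\in H_t$ to $J$ independently with probability
\[ \psi\big(2L(\scr_h(r)-\tau_h)/\delta\big),\qquad\psi(u)=1/(1+e^{-u}). \]

The levels are built in order, together with a forest of \emph{nodes} $(v,I)$, where $v$ is a seed and $I$ is a set of helpers. The nodes of level $0$ are all pairs $(v,\emptyset)$. Below, $J$ is the set that levels $0,\dots,t-1$ produce on the sample $y$, and \textbf{Pin} uses $B=3(T+1)s_*$.
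\begin{enumerate}
\item Obtain $F_t$ from \textbf{Pin}, starting at $W_0=F_{t-1}+G_{t-1}$, or at $F_*$ if $t=0$. The rule is $M_j(y)=P_J+rr^T/\sigma_t^2$, computed with $F=W_j$. It is replaced by $0$ if $|J|>s_*$, or if $\|\tilde R_Jy\|^2>s_*\sigma_t^2$ for $F=W_0$.
\item Obtain $H_t$ from Lemma~\ref{lem:help}, applied to the directions of the non-zero vectors $R_Iv$ over all nodes of level $t$.
\item Obtain $G_t$ from \textbf{Pin}, starting at $W_0=0$. Here $r$ is computed with $F=F_t$. Let $\mathcal A_j$ be the set of $h\in H_t$ with $|\ip{h,\Pi_{W_l^\perp}r}|\ge\alpha\sigma_t/2$ for some $l\le j$. The rule is $M_j(y)=\sum_{h\in\mathcal A_j}\Pi_{W_j^\perp}hh^T\Pi_{W_j^\perp}$. It is replaced by $0$ if $|\mathcal A_j|>s_*$.
\item If $t<T$, draw the $\tau_h$ independently and uniformly from $[\rho,2\rho]$. The children of $(v,I)$ are all $(v,I\cup I')$ with
\[ \{h:\scr_h(R_Iv)>\tau_h+\delta\}\subseteq I'\subseteq\{h:\scr_h(R_Iv)\ge\tau_h-\delta\}. \]
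Abort if, for either kind of seed, the nodes outnumber the seeds by more than a factor $m$.
\end{enumerate}

Both rules satisfy the hypothesis of Lemma~\ref{lem:pin}. For the first, apply Fact~\ref{fact:ridge} to the potential $\log\det(\Id+H^TH/\lambda^2)+\|\tilde R_Jy\|^2/\sigma_t^2$, which starts below $B$. For the second, the sets $\mathcal A_j$ increase, so at most $s_*$ helpers contribute, each at most $1$. The whole construction uses $\lea s^2\omega^{-3}\le m$ samples, and $\dim F_T-\dim F_*\lea s^2\omega^{-3}$.

\subsection{The ideal process}
The \emph{ideal process} on a vector is the decoder with one change. If $|\scr_h(r)-\tau_h|>\delta/2$, then $h$ is added exactly when $\scr_h(r)>\tau_h$. The sequence of selected sets is its \emph{history}.

\begin{lemma}\label{lem:tree}
Every node of level $t$ has $\|\tilde R_Iv\|\le\sigma_t$, already before step 1. If $v$ covers $y$, then the ideal process on $y$ moves along nodes with seed $v$, and has $\|\tilde R_Jy\|\le2\sigma_t$. The construction aborts with probability $O(1/m)$. A given seed has exactly one node at level $T$ with probability at least $0.99$.
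\end{lemma}
\begin{proof}
The first claim holds at level $0$. For the inductive step we may assume $\|\tilde R_Iv\|^2\ge\sigma_t^2/2$, and we show that \eqref{eq:ridge} drops by $\rho^2\sigma_t^2$. Let $z=R_Iv$. If $\|z\|\le\sigma_t/2$, halving $\lambda$ gains $3\sigma_t^2/16$. If $\|\Pi_{G_t}z\|\ge\rho\sigma_t$, adding $G_t$ to $F$ suffices. Otherwise Lemma~\ref{lem:help} gives $h$ with $\scr_h(z)\ge4\rho$. Every child contains $h$, and using it gains at least $\ip{h',z}^2/2$.

If $v$ covers $y$, then $\|\tilde R_I(y-v)\|\le\delta\sigma_t/2$. This gives the second claim.

A node has $2^b$ children, where $b$ counts the helpers with $|\scr_h(R_Iv)-\tau_h|\le\delta$. At most $\Lambda$ helpers can qualify, and each does so independently with probability at most $2\delta/\rho$. So the expected number of descendants of a seed at the last level built is at most $(1+2\delta/\rho)^{\Lambda T}\le1.003$. There is always at least one. Markov's inequality gives the last two claims.
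\end{proof}

Let $y=Ax$ be a sample, let $S$ be the support of $x$, and let $|D|\le c$. The \emph{blocks} of $y$ are $y_D=\sum_{i\in D}x_ia_i$ and the \emph{singles} $y_i=x_ia_i$, $i\in S\setminus D$. Unless stated otherwise $D=\emptyset$. Run the ideal process independently on each block. At level $t$, block $u$ has a set $J_u$ and a residual $z_u=R_{J_u}y_u$. Define its \emph{candidates} $C_u$ and a matrix $\Gamma_u$ by
\[ C_u=\{h\in H_t:\scr_h(z_u)>\alpha\},\qquad\Gamma_u=P_{J_u}+z_uz_u^T/\sigma_t^2+\sum_{h\in C_u}h'h'^T. \]
Only candidates are selected, and $|C_u|\le\Lambda$. So $\tr\Gamma_u\lea1$. Scores are even functions, so the $z_u$ have independent uniform signs given the histories and the blocks up to sign.

We call level $t$ \emph{good} if
\begin{itemize}
\item[\bf(G1)] $\sum_{u\ne v}\tr(\Gamma_u\Gamma_v)\le\omega^{1/2}$;
\item[\bf(G2)] $\|\sum_{v\ne u}z_v\|_{\Gamma_u}^2\le L\sum_{v\ne u}\|z_v\|_{\Gamma_u}^2$ for every $u$;
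\item[\bf(G3)] $\scr_h(\sum_uz_u)\le\rho/4$ for every $h\in H_t\setminus\bigcup_uC_u$.
\end{itemize}
We call the decoder's run on $y$ \emph{faithful} at level $t$ if its set $J$ is the disjoint union of the $J_u$. At a faithful good level Fact~\ref{fact:ridge} applies, with
\begin{equation}\label{eq:e}
\|e\|^2\le2L\omega^{1/2}\sigma_t^2.
\end{equation}

\begin{lemma}\label{lem:couple}
For fixed $x$ and $D$, the decoder can be coupled with the ideal processes so that the following holds. Given any past in which level $t<T$ is faithful and good, level $t+1$ is faithful with probability at least $1-\omega^{1/5}$. This remains true given the entire history of any one block.
\end{lemma}
\begin{proof}
A candidate has $\|h'\|\ge\alpha/2$, so by {\bf(G1)} the sets $C_u$ are disjoint. For $h\in C_u$ let $d_h=2L(\scr_h(r)-\scr_h(z_u))/\delta$. By {\bf(G1)}, $\|\sum\Gamma_u\|\le\max\|\Gamma_u\|+\omega^{1/4}\lea1$. Together with {\bf(G2)} and \eqref{eq:e}, this gives $\sum_hd_h^2\lea\omega^{1/2}$. Helpers that are not candidates have $\scr_h(r)\le\rho/2$ by {\bf(G3)}. So wherever the ideal choice is deterministic, the decoder differs with probability at most $e^{1-L}$. The sum of these probabilities is negligible.

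For each remaining $h$, let $\ell_h$ be the logarithm of the ratio between the ideal probability and the decoder's probability of the ideal outcome. The $\ell_h$ are independent. Since $\log\psi$ has first and second derivatives bounded by $1$, we have $|\ell_h|\le|d_h|$ and $0\le\E\ell_h\le d_h^2$.

Let the decoder adopt the ideal outcome with probability equal to the likelihood ratio, capped at $1$, and complete its law arbitrarily otherwise. Up to a negligible term, adoption fails with probability at most $\E|\sum\ell_h|$. Conditioning on one block fixes at most $\Lambda$ terms. So this expectation is at most $(\sqrt\Lambda+1)\|d\|+\|d\|^2\lea\omega^{1/4}$.
\end{proof}

\subsection{Most runs are faithful}
At a given level, let $\Sigma$ be the matrix $\Sigma_j$ of the index returned in step 1. Put $\Sigma_P=\E\sum_iP_{J_i}$ and $\Sigma_z=\E\sum_iz_iz_i^T/\sigma_t^2$. Call the construction \emph{successful} if it does not abort and every call of \textbf{Pin} satisfies the conclusion of Lemma~\ref{lem:pin}. This has probability $1-m^{-\Omega(1)}$.

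\begin{lemma}\label{lem:spread}
For a successful construction, at every level $t$:
\begin{enumerate}
\item $\Sigma_P+\Sigma_z\preceq O(L)\,\Sigma$ and $\|\E\sum_i\Gamma_i\|_F\lea\omega$.
\item A fresh sample is faithful and good with probability at least $1-2(t+1)\omega^{1/5}$, even given any one $x_i$ and its history.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$, and scale so that $\sigma_t=1$. Call an event \emph{typical} if it has probability $1-o(1)$ given any one $x_i$ and its history, uniformly. If $\mathcal E$ is typical and $f_i\ge0$ depends only on block $i$, then
\begin{equation}\label{eq:typ}
\E\big[1_{\mathcal E}\textstyle\sum_if_i\big]\ge(1-o(1))\,\E\sum_if_i.
\end{equation}
Let $\mathcal E$ be the event that level $t$ is faithful, $|S|\le Ls$, and the rule in step 1 is not replaced by $0$. Faithfulness is typical by induction and Lemma~\ref{lem:couple}. In a faithful run $|J|\le|S|\Lambda T$ and $\|\tilde R_Jy\|\le\|\sum\tilde R_{J_i}y_i\|$. The last norm has conditional second moment at most $4(s+1)$. So $\mathcal E$ is typical.

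\emph{The subspaces.} Fix $w\in\R^n$. Let $\nu=w^T\Sigma_Pw$ and $b=\sum_i\Pi_{V_{J_i}}w$. On $\mathcal E$ we have $b\in V_J$, so $w^TP_Jw\ge2\beta\ip{w,b}-\beta^2\|b\|^2$ for all $\beta$. Also $\ip{w,b}=\sum w^TP_{J_i}w$, and on $\mathcal E$ we have $\|b\|^2\le\sum w^TP_{J_i}w+\|\sum P_{J_i}w\|^2$. By independence, $\E\|\sum P_{J_i}w\|^2\le\nu+\|\Sigma_Pw\|^2\le(1+\|\Sigma_P\|)\nu$. With \eqref{eq:typ},
\[ w^T\Sigma w\ge\max_{\beta\ge0}\big(\beta\nu-\beta^2(2+\|\Sigma_P\|)\nu\big)=\frac\nu{4(2+\|\Sigma_P\|)}. \]
Since $\|\Sigma\|\le\omega$, taking the top eigenvector shows $\|\Sigma_P\|\le1$. Hence $\Sigma_P\preceq12\Sigma$.

\emph{The residuals.} By Markov's inequality, the hypothesis of Fact~\ref{fact:ridge}(2) is now typical. Let $\varphi=\|\Sigma_z\|_F$. Given any one block, the bound on $\|e\|^2$ in that fact has expectation at most $1+\Lambda'\varphi$, where $\Lambda'\lea1$. Put $K=L(1+\Lambda'\varphi)$. Then the event $\mathcal E'$ that $\mathcal E$ holds, the fact applies, and $\|e\|^2\le K$ is typical. On $\mathcal E'$, the sum $\zeta=\sum z_i$ satisfies
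\[ \ip{w,\zeta}^2\le2\ip{w,r}^2+2K\,w^TP_Jw. \]
Now let $\nu=w^T\Sigma_zw$, and write $\ip{w,\zeta}^2=\sum\ip{w,z_i}^2+\Xi$. Here $\E\,\Xi=0$ and $\E\,\Xi^2\le2\nu^2$. Cauchy--Schwarz on the complement of $\mathcal E'$ gives $\E1_{\mathcal E'}\Xi=o(\nu)$. With \eqref{eq:typ} we obtain $\Sigma_z\preceq3K\Sigma$. Thus $\varphi\le3L(1+\Lambda'\varphi)\omega$, which forces $\varphi\lea\omega$ and $K\le2L$. Returning to the bound on $\|e\|^2$, its conditional expectation is now $\lea\omega$. So $\|e\|\le\alpha/8$ is typical.

Since $\|\Sigma_z\|\lea\omega$, Bernstein's inequality gives the following for fixed $\|w\|\le1$ and $\beta\ge\alpha/L^2$:
\begin{equation}\label{eq:bern}
\Big|\sum_u\ip{w,z_u}\,1_{|\ip{w,z_u}|\le\beta}\Big|\le L\beta\quad\text{except with negligible probability.}
\end{equation}
This also holds given one block, and for any fixed $D$.

\emph{The candidates.} Fix the chain of step 3 and its returned index $j$. Apply \eqref{eq:bern} with $\beta=\alpha/L^2$ to all vectors $\Pi_{W_l^\perp}h$. Typically, then, each $h\in\mathcal A_j$ has $|\ip{h,\Pi_{W_l^\perp}z_i}|>\beta$ for some $i,l$. For fixed $i$ the sequence $\Pi_{W_l^\perp}z_i$ has orthogonal increments. So $1+16/\beta^2$ of its members form a $\beta/2$-net of it. Lemma~\ref{lem:help} now gives $|\mathcal A_j|\le|S|\Lambda(1+16/\beta^2)\le s_*$.

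Condition on block $i$. The expectation of $\sum_{h\in C_i}\sum_{u\ne i}\ip{h',z_u}^2$ is $\lea\omega$. So with probability $1-o(1)$, the set $C_i$ lies in $\mathcal A_j$ and is disjoint from all other $C_u$. It follows that $\E\sum_i\sum_{h\in C_i}h'h'^T$ is at most twice the matrix $\Sigma_j$ of step 3. This proves the first claim.

\emph{Goodness.} Given one block, the sum in {\bf(G1)} has expectation $\lea\omega$. So {\bf(G1)} fails with probability $\lea\omega^{1/2}$. Conditions {\bf(G2)} and {\bf(G3)} fail with negligible probability, by Hoeffding's inequality for signed sums of vectors and by \eqref{eq:bern} with $\beta=\alpha$. Together with Lemma~\ref{lem:couple}, this completes the induction.
\end{proof}

In Section~\ref{sec:cond} we need to decode \emph{every} sample. For this we merge the few atoms that interfere into one block. The merging occurs only in the analysis.

\begin{corollary}\label{cor:all}
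For a successful construction, with probability at least $1-m^{-11}$ over $x$ there is $D$, $|D|\le c$, for which level $T$ is faithful and good with probability $1-o(1)$ given $x$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:coll} to the direct sum over all levels of the matrices $\E[\Gamma_D\mid x]$. Histories are independent given $x$. So for the resulting $D$, {\bf(G1)} holds at all levels with probability at least $1-\omega^{1/4}$. For each fixed $D$, conditions {\bf(G2)} and {\bf(G3)} fail with negligible probability over $x$ and the histories. Take a union bound over $D$, apply Markov's inequality in $x$, and use Lemma~\ref{lem:couple}.
\end{proof}

\section{Proof of the sketching theorem}\label{sec:sketch}
We show how to turn an $\eps$-sketch into an $\eps m^{-\gamma/100}$-sketch. A constant number of such rounds, starting from the $1$-sketch $(0,\{e_1\})$, proves Theorem~\ref{thm:sketch}.

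Build a decoder. We work at level $T$, scale so that $\sigma_T=1$, and put $\eta=\omega^{1/20}$. Decode two fresh batches of $m^{1+\gamma/2}$ samples each. Let $\mathcal U$ be the set of residuals $u$ from the first batch for which $\|u\|^2\le s_*$ and an empirical estimate of $u^T\Sigma u$ is at most $2\omega^{1/2}$. The estimate averages the rule of step 1 over $Ls_*^2/\omega^{1/2}$ further samples. By the Chernoff bound, this test accepts all values below $\omega^{1/2}$ and rejects all values above $3\omega^{1/2}$, except with negligible probability.

Let $\ell=O(1/\gamma)$ be a large odd number. For each $\ell$-tuple $y^{(1)},\dots,y^{(\ell)}$ from the second batch, with residuals $r^{(l)}$ and helper sets $J^{(l)}$, do the following.
\begin{enumerate}
\item Put $I=J^{(1)}\cap J^{(2)}$. For $u\in\mathcal U$ let $\beta_u$ be the median of the numbers $\ip{u,r^{(l)}}$.
\item Keep those $u\in\mathcal U$ with $u^TP_Iu\le5$ and $|\beta_u|\le6$.
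\item Minimize $\|\sum\mu_uu\|^2-2\sum\mu_u\beta_u$ over probability vectors $\mu$ on the kept $u$. Put $\hat z=\sum\mu_uu$.
\item Add to the new list the direction of the $\R^n$ part of $\pi_I\bar y^{(1)}+\hat z$, where $\pi_I$ refers to $J^{(1)}$.
\end{enumerate}
Repeat all of this with $\lceil L\rceil$ independent decoders. Output the sum of their subspaces $F_T$ and the union of their lists. The dimension, the list size and the number of samples are as claimed.

\paragraph{Correctness.} Fix an atom $a_i$. There is an interval $\mathcal I=[x_0,(1+\eta^2)x_0]$ with $x_0=\Omega(1)$ and $\mathbb P(g\in\mathcal I)=\Omega(\eta^2)$. One seed covers $xa_i$ for all $x\in\mathcal I$. With probability $1-o(1)$ all constructions are successful and, by Lemma~\ref{lem:tree}, for every $i$ one of them has a single node $(v,I)$ for this seed at level $T$. Work with that decoder, and let $z=R_I(x_0a_i)$. Then $\|z\|\le2$.

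Call a sample \emph{useful} if $x_i\in\mathcal I$ and level $T$ is faithful and good. Given $x_i\in\mathcal I$, this has probability $1-o(1)$. A useful sample has $J_i=I$ and
\[ r=(x_i/x_0)z+\xi-e_0,\qquad\xi=\sum_{j\ne i}z_j, \]
where $e_0$ is the $\R^n$ part of $e$, and $\|e\|\lea\omega^{1/4}$. Before conditioning on usefulness, $\xi$ has mean zero and covariance at most $\Sigma_z$.

\emph{The convex hull comes close to $z$.} Call a useful sample an \emph{inlier} if
\[ \|r\|^2\le s_*,\qquad r^T\Sigma r\le\omega^{1/2},\qquad r^TP_Ir\le5,\qquad|\ip{r,z}|\le5. \]
We have $\E\|\xi\|^2\le4s$, while $\E\,\xi^T\Sigma\xi$, $\E\,\xi^TP_I\xi$ and $\E\ip{\xi,z}^2$ are $\lea\omega$. So a useful sample is an inlier with probability $1-o(1)$. By Cauchy--Schwarz, the mean of $\xi$ over inliers has norm at most $(2\|\Sigma_z\|)^{1/2}$. Except with negligible probability, the first batch has $\Omega(\eta^2sm^{\gamma/2})\gg Ls_*/\eta^2$ inliers, and by Hoeffding's inequality their average residual is within $\eta$ of $z$.

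\emph{The medians are accurate.} Take $\ell$ independent useful samples from the second batch. If the first two share a helper outside $I$, then at some level a block $u$ of one and a block $v$ of the other have $\tr(\Gamma_u\Gamma_v)\ge(\alpha/2)^4$, with $u,v\ne i$. By Lemma~\ref{lem:spread} this has probability $o(1)$. Otherwise step 1 finds $I$.

Fix any $u\in\mathcal U$ with $u^TP_Iu\le5$, whether or not it comes from an inlier. By Lemma~\ref{lem:spread}, $u^T(\Sigma_P+\Sigma_z)u\lea\omega^{1/2}$. Also $\ip{u,e}^2\le2\|e\|^2\sum_ju^TP_{J_j}u$. So $\E\ip{u,\xi-e_0}^2\lea\omega^{1/2}$ for a useful sample, and $|\ip{u,\xi-e_0}|>\eta^2$ has probability at most $\omega^{1/4}$. Therefore
\[ |\beta_u-\ip{u,z}|\le\eta^2(1+|\ip{u,z}|) \]
except with probability $2^\ell\omega^{\ell/8}\le m^{-3}$. By a union bound this holds for all such $u$ with probability $1-o(1)$. The second batch contains $L$ disjoint useful tuples, and one of them works, except with negligible probability.

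For that tuple, step 2 keeps all inliers, and every kept $u$ has $|\beta_u-\ip{u,z}|=O(\eta^2)$. The objective in step 3 is therefore $\|\sum\mu_uu-z\|^2-\|z\|^2\pm O(\eta^2)$. Hence $\|\hat z-z\|=O(\eta)$. By Fact~\ref{fact:ridge}, the $\R^n$ part of $\pi_I\bar y^{(1)}$ is within $2\|e\|$ of $x_i\bar a_i-(x_i/x_0)z$. So step 4 gives $x_i\bar a_i$ up to $O(\eta)$. Undoing the scaling, the error is $O(\eta\sigma_T)\le\eps m^{-\gamma/100}$. \hfill$\square$

\section{Proof that the conditions hold}\label{sec:cond}
We now prove Theorem~\ref{thm:cond}. Compute an $\eps$-sketch by Theorem~\ref{thm:sketch}, build one more decoder from it, and put $F=F_T$ and $\sigma=\sigma_T\lea\eps$. This gives {\bf(Q0)}. The bound on $|Z|$ does not depend on $\eps$. So there are $\poly$ nodes with simple seeds, and $\poly\cdot\eps^{-c}$ nodes in all.

For {\bf(Q2)}, let $\|\bar a_i\|\ge\eps^{3/4}$ and $w_i=\bar a_i/\|\bar a_i\|$. If $|x_i|=\Omega(1)$, Lemma~\ref{lem:tree} puts $w_i$ within $\eps^{1/5}$ of $V_{J_i}$. Hence $w_iw_i^T\preceq2P_{J_i}+2\eps^{2/5}\Id$. Taking expectations gives $\|\theta\sum w_iw_i^T\|_F\lea\omega$. Apply Lemma~\ref{lem:coll} to the indicators of the set $U$ in {\bf(Q2)}, with $\Gamma_D$ the projection onto the span of $\{w_i:i\in D\cap U\}$. The Gram matrix argument of Fact~\ref{fact:ridge} gives {\bf(Q2)} for one pair $j,j'$. Take a union bound over pairs.

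For {\bf(Q1)} we must decide which helpers of a sample belong together. Coefficients that come from one atom are in fixed proportions, while coefficients from different atoms are not. Decode $y$ to get $J$. Call a node $(v,I)$ of level $T$ \emph{usable} if $I\subseteq J$ and $\|\pi_I\|\le2$. Write $y^I=\pi_I\bar y$ and $c'=2c+1$.
\begin{enumerate}
\item A \emph{piece} is a set $I$ from a usable node with a simple seed $v$ and $\dist(y^I,\R\bar v)\le4\sigma$. Say that $I$ \emph{avoids} $I'$ if $\|y^{I\cap I'}\|\le\eps^{2/3}$, and \emph{absorbs} $I'$ if $\|y^{I'}-y^{I\cap I'}\|\le\eps^{2/3}$. A piece is \emph{eligible} if $\|y^I\|\ge\eps^{1/2}$ and it avoids or absorbs each piece. Select a maximal family of pairwise avoiding eligible pieces.
\item Say that $I$ \emph{touches} $I'$ if $\|y^{I\cap I'}\|\ge\eps^{1/2}/2$. Among usable nodes with $\|y^I-\bar v\|\le4\sigma$, find one that touches the most members of the family, and delete those members. Let $O$ be the set of $\R^n$ parts of $y^I$ over the remaining members.
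\item For each $O'\subseteq O$ omitting at most $c'$ vectors, and each multiset $W$ of at most $c+c'$ simple seeds, put $K_W=\eps\Id+\sum_{v\in W}\bar v\bar v^T$. Accept $(O',W)$ if $\|\bar y-\sum_{o\in O'}o\|_{K_W^{-1}}\le m^2$. Return $N$, where
\[ N^{-1}=\sum_{(O',W)\text{ accepted}}\Big(K_W+\sum_{o\in O'}oo^T\Big)^{-1}. \]
\end{enumerate}

\begin{lemma}\label{lem:ell}
With probability at least $1-m^{-9}$ over $x$, this procedure returns $N$ with $E_S/\poly\preceq N\preceq\poly\cdot E_S$ with probability at least $0.9$ given $x$.
\end{lemma}

This implies {\bf(Q1)}. Run the procedure $\lceil L\rceil$ times on each sample, and keep an answer that is within a $\poly^2$ factor of more than half of the answers, in the semidefinite order.

\begin{proof}
Take $D$ from Corollary~\ref{cor:all}, and suppose level $T$ is faithful and good. By Fact~\ref{fact:ridge} and \eqref{eq:e}, every usable $I$ satisfies
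\[ \Big\|y^I-\sum_u\pi_Ib_u\Big\|\le\sigma,\qquad\pi_Ib_u\in V_{J_u}, \]
and $\|y^{J_u}-\bar y_u\|\le3\sigma$. In particular $J_i$ is a piece for each single $i$, and $J_D$ is one of the choices in step 2.

\emph{Anti-concentration.} We claim that we may also assume:
\begin{itemize}
\item[(a)] for each piece $I$, with seed $v$, every single $i$ has $\dist(\pi_Ib_i,\R\bar v)\le\eps^{3/4}$;
\item[(b)] for each choice $I$ in step 2, fewer than $c'$ singles have $\|\pi_Ib_i\|\ge\eps^{1/2}/4$.
\end{itemize}
To see this, fix any $D$, and define the $\pi_I$ from $\bigcup J_u$. Condition on $S$, on $(x_i)_{i\in D}$, and on histories that satisfy the hypothesis of Fact~\ref{fact:ridge}(2). The maps $\pi_I$ are now fixed. The coefficients of the singles are independent, and $b_i$ is $x_i$ times a fixed vector. A single has only $\poly$ possible histories. So, outside an event of probability $m^{-c-13}$, all these coefficients have conditional densities at most $\poly$.

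A failure of (a) at a given node and single requires $\dist(\sum_u\pi_Ib_u,\R\bar v)\le5\sigma$. Given the other coefficients, this confines $x_i$ to an interval of length $O(L\sigma/\eps^{3/4})$. There are $\poly$ cases. A failure of (b) requires $\|\sum_u\pi_Ib_u-\bar v\|\le5\sigma$. Applying the maps $\pi_{J_i}$ confines each of $c'$ coefficients to a fixed interval of length $O(L\sigma/\eps^{1/2})$. This has probability $\poly\cdot\eps^{c+1/2}$, and there are $\poly\cdot\eps^{-c}$ cases. A union bound over $D$ and Markov's inequality in $x$ prove the claim.

\emph{Step 1.} By (a), for a piece $I$ all vectors $\pi_Ib_u$, including the one for $D$, lie within $\poly\cdot\eps^{3/4}$ of one line. They lie in nearly orthogonal subspaces, so all but one have norm at most $\poly\cdot\eps^{3/4}$. Call the exceptional block the \emph{owner} of $I$. Thus $y^I$ is within $\poly\cdot\eps^{3/4}$ of the owner's subspace. Pieces with different owners avoid each other, and $J_i$ absorbs the pieces owned by $i$ and avoids the rest.

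An eligible piece owned by a single $i$ does not avoid $J_i$, so it absorbs $J_i$. Hence it has $\|y^I-x_i\bar a_i\|\le2\eps^{2/3}$, and two such pieces do not avoid each other. So each single owns at most one member of the family. If $\|x_i\bar a_i\|\ge2\eps^{1/2}$, call $i$ \emph{large}. For a large single, $J_i$ is eligible, so $i$ owns exactly one member.

\emph{Step 2.} The set $J_D$ touches all members owned by $D$. By (b), the chosen node touches fewer than $c'$ members owned by singles. So fewer than $c'$ members owned by $D$ survive. Call their vectors \emph{spurious}. Every other $o\in O$ represents a distinct $x_i\bar a_i$ up to $2\eps^{2/3}$. At most $c+c'$ large indices are not represented.

\emph{Step 3.} We may assume that $|x_i|\ge m^{-12}$ on $S$. Let $O'$ omit the spurious vectors, and let $W$ consist of seeds covering the missing large terms. This pair is accepted, and its matrix is at most $\poly\cdot E_S$. Hence $N\preceq\poly\cdot E_S$.

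There are $\poly$ pairs. For the lower bound it therefore suffices to show $\|\bar a_i\|_{K^{-1}}\le\poly$ for every $i\in S$ and every accepted $K=K_W+\sum_{O'}oo^T$. This is clear if $i$ is represented in $O'$ or is not large. The other indices form a set $D'$ of size at most $c+2c'$. Let $K'\preceq K$ be $K_W$ plus the terms of the spurious vectors in $O'$. Acceptance gives $\|\sum_{j\in D'}x_j\bar a_j\|_{K'^{-1}}\le\poly$.

Up to a constant factor, $K'$ equals $\eps\Id$ plus at most $c+2c'$ terms $4^l\bar v\bar v^T/\|\bar v\|^2$, with $v$ a simple seed and $\eps\le2^l\le m^2$. These matrices form a family of size $\poly$ that does not depend on $x$. For a fixed norm, a fixed $D'$ and $i\in D'$, the density bound gives
\[ \mathbb P\Big(x_i\ne0\ \text{ and }\ \Big\|\sum_{j\in D'}x_j\bar a_j\Big\|<\beta\|\bar a_i\|\Big)=O(\beta). \]
A union bound with $\beta=1/\poly$ gives $\|\bar a_i\|_{K^{-1}}\le\|\bar a_i\|_{K'^{-1}}\le\poly$.
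\end{proof}

\appendix
\section{Stability of ER-SpUD}\label{sec:app}
Let $p=\Theta(m^{1+\gamma})$ and $2\le s\le m^{(1-\gamma)/2}$. Put $\mu(v)=\E|\ip{v,x}|$ and $\mu_0=\theta\,\E|g|$. We use two results of \cite{BN16}.
\begin{itemize}
\item (Section 4 there.) If $p\gtrsim\beta^{-2}m\log(m/\delta)$, then with probability $1-\delta$ we have $\|v^TX\|_1=(1\pm\beta)p\mu(v)$ for all $v$.
\item (Condition (P3) there.) With probability $1-o(1)$, for each $i$ some sum $b$ of two columns of $X$ has at most $1/(8\theta)$ non-zeroes, $b_i\ne0$, and $|b_j|\le|b_i|/2$ for all $j\ne i$.
\end{itemize}

\begin{lemma}\label{lem:erspud}
With probability $1-o(1)$ the following holds for all $\Delta$ of sufficiently small inverse polynomial norm. From the row space $\mathcal R'$ of $X+\Delta$ one can compute the rows of $X$, up to order and scale, with error $\poly(m)\|\Delta\|$.
\end{lemma}
\begin{proof}
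For each pair $j\ne j'$, minimize $\|\xi\|_1$ over $\xi\in\mathcal R'$ subject to $\xi_j+\xi_{j'}=1$. Scan the solutions in increasing order of $\|\xi\|_1/\|\xi\|_2$. Keep a solution if its line makes an angle above $\pi/4$ with all lines kept so far. Stop after keeping $m$.

Let $X_i$ be the $i$th row, and write $v=te_i+v'$ with $v'_i=0$. The support of $X_i$ is independent of the other rows and has size at most $p/L$. Apply the first result to all columns, and also to this support padded to $\lceil p/L\rceil$ columns. The triangle inequality gives, for all $i$ and $v$,
\begin{equation}\label{eq:sharp}
\|v^TX\|_1\ge|t|\,\|X_i\|_1+(1-o(1))\,p\mu(v'),\qquad\|X_i\|_1=(1+o(1))p\mu_0.
\end{equation}
By the inequalities of Jensen and Khintchine, $\mu(v)\ge\E|g|\cdot\E\|v_S\|/\sqrt2\ge\mu_0\|v\|/\sqrt2$. By the matrix Chernoff bound, $XX^T=(1+o(1))\theta p\,\E g^2\cdot\Id$ in operator norm.

\emph{Every row is found.} Take $b$ from the second result. By the density bound we may assume $|b_i|\ge1/\poly(m)$, and we rescale so that $b_i=1$. Let $U$ be the support of $b$. Considering the events that exactly one coordinate of $x$ in $U$ is non-zero gives $\mu(v')\ge\frac78\mu_0\|v'_U\|_1$. If $\ip{b,v}=1$, then $|t|\ge1-\|v'_U\|_1/2$. So \eqref{eq:sharp} yields $\|v^TX\|_1\ge\|X_i\|_1+p\mu_0\|v'\|/5$. The solution of the perturbed program has polynomially bounded coefficients. So the perturbation changes its objective and its constraint by $\poly(m)\|\Delta\|$, and it is within $\poly(m)\|\Delta\|$ of $X_i$.

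\emph{Only rows are kept.} Let $\|v\|=1$ and $t=v_i=\|v\|_\infty$. We have $\E\|v_S\|^2=\theta$ and $\E\|v_S\|^4\le\theta(t^2+\theta)$. H\"older's inequality gives $\E\|v_S\|\ge\theta/\sqrt{t^2+\theta}$. Hence $\mu(v)\ge1.1\mu_0$ if $t\le0.6$. If $t\ge0.6$, then
\[ \mu(v)\ge t\mu_0+(1-\theta)\mu(v')\ge\mu_0(t+0.7\|v'\|)\ge\mu_0(1+0.2\|v'\|). \]
So until all rows have been scanned, every scanned solution is at angle $o(1)$ from some row. For $v=e_i+v'$ with $\|v'\|=o(1)$ we have $\|v^TX\|_2\le(1+o(\|v'\|))\|X_i\|_2$. By \eqref{eq:sharp}, the ratio of $v^TX$ exceeds that of $X_i$ by a factor of at least $1+\|v'\|/2$. So the first scanned solution near $X_i$ has $\|v'\|\le\poly(m)\|\Delta\|$. These $m$ solutions are exactly the ones kept.
\end{proof}

\end{document}
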